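# Lower Bounds for Value Function Comparison of Individualized Treatment Regimes When the Training Set Is Reused for the Propensity Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Individualized treatment rules are often learned from $n$ training observations and compared on $m$ test observations. For observational data, the t-test of Lu et al. also fits a $p$-parameter propensity model on the training set. We ask how accurate any procedure can be if it sees both data sets and the fitted rules, but not the learning algorithm, and must work for every algorithm. For a logistic model with $p\le n$ and any atomless, well-conditioned sub-Gaussian covariate distribution, we prove a lower bound of order
$$m^{-1/2}+\sqrt{p/(n+m^2)}$$
for both testing and estimation. This order is attained when $n\ge\min(m\sqrt p,\,p\sqrt m)$. In its second term, $n$ reused training observations count as much as $\sqrt n$ test observations. For propensity scores bounded away from zero and one and constant on $p\le n$ strata of comparable size, we find the minimax rate up to constants whenever $n\ge m^{1+\eta}$ for a fixed $\eta>0$. We also give examples, with $p$ large but fixed, in which least-squares Q-learning brings the limiting Type I error of the t-test arbitrarily close to one.

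## 1 Introduction

An individualized treatment regime (ITR) assigns treatment according to a person's characteristics. Its quality is measured by its value, the mean outcome if everyone followed it [2]. Before adopting an estimated ITR, one usually compares it with another rule on a test set. In a randomized trial, $m$ test observations give an error of order $m^{-1/2}$, however the rules were obtained from the training set. This freedom from assumptions on the learning algorithm is the main reason to hold data out.

In an observational study the propensity score must also be estimated. Lu et al. [1] fit it on the $n$ training observations and derive a t-test whose variance has a term of order $1/m$ and a term of order $1/n$. The second term is dropped when $m\ll n$. This suggests that a large training set could support a rich propensity model at little cost. However, the rules have been learned from the same observations, so they may depend on the error in the fitted propensity score.

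Earlier lower bounds mostly concern a target fixed in advance. Wang et al. [3] and Ma et al. [4] study minimax evaluation of a given policy. Robins et al. [5, 6] developed higher-order influence functions and related lower bounds, in which a $p$-dimensional second-order correction costs $\sqrt p/m$. Liu et al. [7] estimate the required Gram matrix from a training sample. For the average treatment effect with $p$ strata and one sample of size $n$, Zeng et al. [8] place the error between $n^{-1/2}+p/(n\log n)$ and $n^{-1/2}+p/n$. Balakrishnan et al. [9] treat the nuisance estimates as black boxes, whereas here the propensity model is known and the rule is the black box. Luo and Barber [10] show that prediction algorithms are hard to evaluate, although their fitted models are easy to evaluate on a holdout set. Bastani et al. [11] study the bias from using a fitted outcome model both to choose and to evaluate a policy. He and Yan [12] find non-normal limits for cross-fitted heterogeneity tests with a least-squares learner. To our knowledge, the minimax cost of reusing the training set for the propensity score has not been determined.

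In this paper, we study procedures that see the data and the fitted rules and must work for every learning algorithm. For $p\le n$, we show that: 1) under a logistic propensity model, the error is at least of order $m^{-1/2}+\sqrt{p/(n+m^2)}$ for every atomless, well-conditioned sub-Gaussian covariate distribution; 2) this order is attained when $n\ge\min(m\sqrt p,p\sqrt m)$, and it can be polynomially larger than the error attainable with a propensity sample that the learner has not seen; and 3) in a stratified model with comparable stratum sizes and strict overlap, the minimax rate changes form at each of the boundaries $n=m^2,m^{3/2},m^{4/3},\dots$. We also show by example that the normal limit in Proposition 2 of [1] can fail under the assumptions stated there.

Section 2 gives the framework and the bounds. Section 3 presents the example, Section 4 applies the bounds to the choice of sample sizes, and Section 5 discusses limitations. Proofs are in Appendix A.

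## 2 Methods

An observation is $O=(X,A,Y)$, with covariates $X$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. Larger outcomes are preferred. The training and test sets contain $n$ and $m$ independent observations from a distribution $P$. We write $Q$ for the law of $X$, and set
$$S=2A-1,\qquad \sigma(u)=(1+e^{-u})^{-1}.$$

### 2.1 Propensity Score

Let $\pi(x)=P(A=1\mid X=x)$. We consider two separate models.

**Assumption 1 (logistic model).** For a constant $\kappa\ge1$, we have $X\in\mathbb R^p$ and $\pi(x)=\sigma(\theta^Tx)$ with $\|\theta\|\le\kappa$. For every unit vector $v$,
$$E(v^TX)^2\ge1/\kappa,\qquad E\exp\{(v^TX)^2/\kappa\}\le2.$$

Let $\mathcal P_\kappa$ be this class, and let $\mathcal P_\kappa(Q)$ be the subclass with covariate law $Q$. The complete-data simulation designs of [1] belong to $\mathcal P_\kappa$ for a suitable $\kappa$.

**Assumption 2 (stratified model).** We have $X=(J,Z)$, with $J\in\{1,\dots,p\}$ and $Z\in[0,1]$. For every $j$,
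$$P(J=j)\in[1/(2p),\,2/p],\qquad \pi(j,z)=\pi_j\in[1/4,\,3/4].$$

Let $\mathcal S_p$ be this class. It corresponds to logistic regression on a factor such as clinic or community. Outcomes and rules may also depend on $Z$. As in [1], neither model restricts the form of the outcome regression.

### 2.2 Value Function

Let $\mu_a(x)=E(Y\mid A=a,X=x)$. The value of a rule $d$ is $V(d)=E\mu_{d(X)}(X)$. A *learner* $L$ maps the training set to two rules $\hat d_1,\hat d_2$, and the target is
$$\Delta=V(\hat d_1)-V(\hat d_2).$$

A *procedure* is any test or estimator, possibly randomized, that uses the training set, the test set and the two fitted rules. It knows each rule at every $x$, but it is not given $L$. The minimax error over a class $\mathcal P$ is
$$R(\mathcal P)=\inf_T\ \sup_{P\in\mathcal P,\ L}E|T-\Delta|.$$

### 2.3 Comparison Between Value Functions

Define
$$r=\frac1{\sqrt m}+\sqrt{\frac{p}{n+m^2}}.\tag{1}$$
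Our main result applies even to tests that know $Q$ and control Type I error only when treatment has no effect at any $x$.

**Proposition 1.** *For $\kappa\ge1$ and $\beta\in(0,1)$ there is $c=c(\kappa,\beta)>0$ with the following property. Let $p\le n$, and let $Q$ be any atomless law satisfying Assumption 1. Suppose that a test rejects with probability at most $\alpha$ for every learner and every $P\in\mathcal P_\kappa(Q)$ with $\mu_0=\mu_1$. Then there are $P\in\mathcal P_\kappa(Q)$ and a learner with $\hat d_2\equiv0$ such that*
$$\Pr(\Delta\ge cr\text{ and the test does not reject})\ge1-\alpha-\beta.$$
*Moreover, $R(\mathcal P_\kappa(Q))\ge c'r$, where $c'>0$ depends only on $\kappa$.*

The proof compares a rule whose apparent benefit comes from residual confounding with a rule whose benefit is real. For a fixed rule, the two cases could be separated by relating test outcomes to training treatments. A learner that has seen the training treatments can remove this relation.

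For the upper bound, let
$$\psi(O;t)=\{\hat d_1(X)-\hat d_2(X)\}\,SY\,(1+e^{-St^TX}).$$
Let $\hat\theta$ and $M$ be the training-set estimates of $\theta$ and of the inverse information matrix specified in Appendix A. With $\mathbb P_m$ denoting the test-set average, define
$$T_1=\mathbb P_m\psi(O;\hat\theta),\qquad T_2=T_1+\hat w^TM\hat s.\tag{2}$$
Here $\hat w$ averages $\nabla_t\psi(O;\hat\theta)$ over one half of the test set, and $\hat s$ averages $X\{A-\sigma(\hat\theta^TX)\}$ over the other half. The estimator $T_1$ is an unnormalized version of the one in [1], and $T_2$ adds a second-order correction of the type introduced in [5, 7].

**Proposition 2.** *Let $p\le n$. There is $C=C(\kappa)$ such that the following hold for every $P\in\mathcal P_\kappa$ and every learner.*

*(i) Let $T=T_1$ if $n\ge m^2$, and $T=T_2$ otherwise. Then $E|T-\Delta|\le C(r+p/n)$.*

*(ii) Suppose that $n\ge m$ and that $\hat s$ is instead computed from $n$ further independent observations of $(X,A)$, unseen by the learner. Then $E|T_2-\Delta|\le C(m^{-1/2}+p/n)$.*

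If $n\ge\min(m\sqrt p,p\sqrt m)$, then $p/n\le\sqrt2\,r$. In this range the minimax error is therefore of order $r$ for every $Q$ in Proposition 1, whether or not $Q$ is known. By Markov's inequality, $T\pm C(r+p/n)/\alpha$ is a $1-\alpha$ confidence interval for every learner, so the order is also attained for testing.

### 2.4 Stratified Propensity Scores

In the stratified model we can also determine the rate for smaller training sets. For an integer $k\ge1$, let
$$r_k=\frac1{\sqrt m}+\frac1{\sqrt m}\Big(\frac pm\Big)^{(k-1)/2}+\Big(\frac pn\Big)^{k/2}.$$

**Proposition 3.** *There are constants $c_k,C_k>0$, depending only on $k$, such that $R(\mathcal S_p)\le C_kr_k$ whenever $p\le n$. If in addition*
$$m^{1+1/k}\le n\le m^{1+1/(k-1)},$$
*with no upper restriction for $k=1$, then $R(\mathcal S_p)\ge c_kr_k$.*

The first three cases are shown in Table 1.

**Table 1.** Minimax error in the stratified model for $p\le n$, up to constants.

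| Training set size | Minimax error |
|---|---|
| $n\ge m^2$ | $m^{-1/2}+(p/n)^{1/2}$ |
| $m^{3/2}\le n\le m^2$ | $m^{-1/2}+p^{1/2}/m+p/n$ |
| $m^{4/3}\le n\le m^{3/2}$ | $m^{-1/2}+p/m^{3/2}+(p/n)^{3/2}$ |

### 2.5 Multiple Imputation

The lower bounds use complete data. They continue to hold if entries of the test set are deleted by any fixed missingness mechanism. Indeed, deleting entries, imputing them any number of times and pooling the results is one randomized procedure for the complete data. No choice of imputation model or pooling formula can avoid these bounds. Our upper bounds are for complete data only.

## 3 Example

The learners in Proposition 1 are constructed to be unfavorable. We now show that dependence between the rule and the fitted propensity score also matters for an ordinary learner in fixed dimension.

Let $\hat\pi(A\mid X)$ be the logistic maximum likelihood fit on the training set, with coefficient $\hat\theta$ and estimated inverse information $\hat\Sigma$. For $j=1,2$, put $H_j=1\{A=\hat d_j(X)\}/\hat\pi(A\mid X)$ and
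$$\hat V_j=\frac{\mathbb P_m(H_jY)}{\mathbb P_mH_j},\qquad \hat U_j=H_j(Y-\hat V_j),\qquad \hat W=\mathbb P_m\big[(\hat U_1-\hat U_2)X\{A-\sigma(\hat\theta^TX)\}\big].$$
The statistic of [1] is
$$t=\frac{\hat V_1-\hat V_2}{\{m^{-1}\widehat{\mathrm{Var}}(\hat U_1-\hat U_2)+n^{-1}\hat W^T\hat\Sigma\hat W\}^{1/2}}.\tag{3}$$

Fix $0<s_0<s_1$ with $s_0^2+s_1^2=2$. Let $Y$ be a fair coin, let $X\mid Y=y\sim N(0,s_y^2I_p)$, and let $A$ be a fair coin independent of $(X,Y)$. The log-odds of $Y$ is quadratic in $X$, and every rule has value $1/2$. The logistic propensity model is correct with $\theta=0$, which the analyst does not know. Assumptions 1–3 of [1] hold.

For Q-learning, regress $Y$ on $(1,X,SX)$ by ordinary least squares, and let $\hat b$ be the coefficient of $SX$. We compare $\hat d_1(x)=1\{\hat b^Tx>0\}$ with $\hat d_2\equiv0$.

**Proposition 4.** *In this example, fix $p$ and let $n\to\infty$ with $m/n\to\ell\in(0,\infty)$. Then*
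$$t\ \to\ \sqrt{1-\omega}\,N-\sqrt\omega\,\chi_p$$
*in distribution, where $N$ is standard normal, $\chi_p$ is an independent chi variable with $p$ degrees of freedom, and*
$$\omega=\frac{\lambda\,(s_1^2-s_0^2)^2}{4(1+\lambda)},\qquad \lambda=\frac{\ell\,(s_1-s_0)^2(E|N|)^2}{8}.$$
*For any fixed critical value, the limiting Type I error of the two-sided test tends to one as $p\to\infty$.*

The normal limit in [1] treats the population counterpart of $\hat W$ as a constant. This is harmless if the rules converge to fixed rules. Here $\hat d_1$ remains random in the limit and is correlated with $\sqrt n\,\hat\theta$. Table 2 shows the effect. The entry with $p=20$ and $\ell=0.3$ has the dimension and split ratio of the main simulation in [1].

**Table 2.** Limiting Type I error at nominal level 0.05 for $s_0=0.2$ and $s_1=1.4$. The entries approximate $\chi_p$ by a normal variable with the same mean and variance.

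| | $p=5$ | $p=20$ | $p=100$ | $p=400$ |
|---|---|---|---|---|
| $\ell=0.3$ | 0.06 | 0.12 | 0.41 | 0.94 |
| $\ell=1$ | 0.09 | 0.27 | 0.87 | 1.00 |

## 4 Application

Suppose that a study with $p\le n$ aims for error $O(m^{-1/2})$ without assumptions on the learner. In the setting of Proposition 1, this requires
$$p=O(m+n/m).\tag{4}$$
By Proposition 2, condition (4) is also sufficient when $n\ge m^{3/2}$. Thus, when the propensity model is too large for the test set, the training set must be of order $mp$. It is not enough for $n$ to be large relative to $m$ and $p$ separately.

For example, take $p=m^{5/4}$. The minimax error stays at order $m^{-3/8}$ as $n$ grows from $m^{13/8}$ to $m^2$. It reaches $m^{-1/2}$ only when $n$ is of order $m^{9/4}$.

Now take $n=m^{7/4}$, and suppose that $n$ more records become available. If they are withheld from the learner, Proposition 2(ii) gives error $O(m^{-1/2})$. If they are added to the training set, Proposition 1 keeps the worst-case error at order $m^{-3/8}$. The procedure has access to these records in both cases, so the loss is caused by the learner having seen them.

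## 5 Discussion

A test set protects a value comparison against overfitting of the outcomes, but it does not remove the dependence between a learned rule and a propensity score fitted on the same data. Our bounds measure the cost of this dependence. They apply to doubly robust estimators, to resampling with the fitted rules held fixed, and to refitting the propensity score on the pooled data. They support reserving separate data for the propensity model when it is too large for the test set.

The results have limitations. The least favorable learners are tailored to $P$, and the least favorable outcome regressions are rough. The usual holdout guarantee in a randomized trial covers such cases, but knowledge of the learner, the ability to rerun it, or an outcome model may permit faster rates. Under Assumption 1 our bounds differ by the term $p/n$ when $n<\min(m\sqrt p,p\sqrt m)$, and we have not determined the rate there. We have not optimized the constants.

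## Appendix A. Proofs

We write TV, KL and $I$ for total variation distance, Kullback–Leibler divergence and mutual information. The Bernoulli divergence $\mathrm{kl}$ is jointly convex and satisfies
$$\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)},\qquad \mathrm{kl}\{\sigma(u),\sigma(v)\}\le\frac{(u-v)^2}8.\tag{5}$$
Unsubscripted constants $C$ depend only on $\kappa$, or only on $k$ in Proposition 3.

### Two lemmas

A *scheme* is the following experiment.

1. Draw a random propensity function $\pi$, and then a sample $D$ of $n$ independent pairs $(X,A)$ from $(Q,\pi)$.
2. Choose functions $g_0,g_1$ with values in $[-1/2,1/2]$, using $\pi$, $D$ and independent randomness.
3. Draw $m$ conditionally independent triples $(X_i,A_i,G_i)$. Each pair $(X_i,A_i)$ follows $(Q,\pi)$, and $G_i\in\{-1,1\}$ has conditional mean $g_{A_i}(X_i)$.

Let $\mathbb L$ be the marginal law of $D$ and the triples, and put
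$$\delta=\frac14\int(g_1-g_0)\,dQ.$$
A scheme is *null* if $g_0=g_1$ always.

In a scheme, the outcome regression is chosen after $D$ is seen. The first lemma shows that a learner can imitate this. It combines random signs on a fine partition, as in [13], with the masking of queries used in [14].

**Lemma 1.** *Let $Q$ be atomless. There are Markov kernels $K_1,K_2,\dots$, the same for all schemes, with the following property. For each scheme there are random pairs $(P_l,L_l)$ such that $P_l$ has covariate law $Q$ and propensity $\pi$, the learner $L_l$ returns $\hat d_2\equiv0$, and, as $l\to\infty$:*

*(a) the marginal law of the two data sets and the rules is within $o(1)$ of $K_l\mathbb L$ in total variation;*

*(b) $\Delta-\delta\to0$ in probability.*

*For a null scheme, $P_l$ can be chosen with $\mu_0=\mu_1$.*

*Proof.* Take refining finite partitions that generate the Borel sets and whose largest cell probability $\eta_l$ tends to zero. Let $\bar g_a(B)$ be the $Q$-average of $g_a$ on a cell $B$, taken to be zero if $Q(B)=0$.

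For each cell, draw independent uniform signs $\xi_0(B),\xi_1(B)$. Under $P_l$, set $2Y-1=\xi_A(B)$ when $X\in B$. The learner draws signs $h(B)$ independently across cells. The mean of $h(B)$ is zero if $B$ contains a training covariate, and otherwise is
$$\bar g_0(B)\xi_0(B)+\bar g_1(B)\xi_1(B).$$
It returns $\hat d_1=(1+h)/2$. For a null scheme, use $\xi_0=\xi_1$ and replace the displayed mean by $\bar g_0(B)\xi_0(B)$. All auxiliary randomness can be drawn in advance, so each realization of $L_l$ is a deterministic learner.

We have
$$\Delta=\frac14\sum_BQ(B)\{1+h(B)\}\{\xi_1(B)-\xi_0(B)\}.$$
Given $(\pi,D,g_0,g_1)$, the summands are independent, and $E\{h(B)\xi_a(B)\}=\bar g_a(B)$ outside the training cells. The conditional mean of $\Delta$ is therefore within $n\eta_l$ of $\delta$, and its conditional variance is at most $\eta_l$. This proves (b).

For (a), condition also on the test pairs $(X_i,A_i)$. Except with probability at most $(n+m)^2\eta_l$, all covariates lie in distinct cells. Every $h(B)$ is uniform. In a training cell, the outcome is a fair coin independent of $h(B)$. In a test cell with treatment $a$, the pair $(h,\xi_a)$ has mass function $(1+h\xi_a\bar g_a)/4$. Thus $h\xi_a$ is independent of $h$ and has mean $\bar g_a$.

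Let $K_l$ draw independent uniform signs $h(B)$, give the training set independent fair-coin outcomes, and set $2Y_i-1=h(B)G_i$ for a test observation in $B$. The total variation error in (a) is at most
$$(n+m)^2\eta_l+m\sum_aE\int|\bar g_a-g_a|\,dQ.$$
This tends to zero by martingale convergence and bounded convergence. ∎

The second lemma is a transport version of the mutual information bounds in [15].

**Lemma 2.** *Let $\theta$ have law $\Pi$ with density $e^{-U}$ on $\mathbb R^p$, where $\nabla^2U\succeq n_*I_p$. For any random vector $\Xi$, there is $\tilde\theta\sim\Pi$, independent of $\Xi$, such that*
$$E\|\theta-\tilde\theta\|^2\le2I(\theta;\Xi)/n_*.$$

*Proof.* Talagrand's inequality for such densities [16] states that $W_2^2(\Pi',\Pi)\le2\,\mathrm{KL}(\Pi'\|\Pi)/n_*$ for every law $\Pi'$, where $W_2$ is the quadratic Wasserstein distance. Apply it to the conditional law of $\theta$ given $\Xi$, choose the optimal couplings measurably [17, Corollary 5.22], and average. ∎

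### Proof of Proposition 1

*Step 1: reduction to schemes.* Suppose that a null scheme and an alternative scheme are within $e_1$ in total variation. Suppose also that $\pi$ lies outside the model with probability at most $e_2$ in each, and that $\Pr(\delta<2b)\le e_3$ in the alternative, for some $b>0$.

By Lemma 1, the average rejection probability under the alternative is at most $\alpha+e_1+e_2+o(1)$. Averaging over $(P_l,L_l)$ shows that some realization in the model satisfies
$$\Pr(\Delta\ge b,\ \text{no rejection})\ge1-\alpha-e_1-2e_2-e_3-o(1).\tag{6}$$

First take $\pi\equiv1/2$, and compare $g_0=g_1=0$ with $g_1=-g_0=\beta/(2\sqrt m)$. By (5) and Pinsker's inequality, $e_1\le\beta/2$. This proves the testing claim with $\beta/(8\sqrt m)$ in place of $cr$, for any atomless $Q$. It remains to treat the second term of (1).

*Step 2: construction.* Assumption 1 gives $E(v^TX)^2\le\kappa$ and $E(v^TX)^4\le2\kappa^2$ for unit $v$. Hence $p/\kappa\le E\|X\|^2\le\kappa p$ and $E\|X\|^4\le2\kappa^2p^2$. By the Paley–Zygmund and Markov inequalities, the set
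$$\mathcal B=\{x:\ p/(2\kappa)\le\|x\|^2\le16\kappa^5p\}$$
has probability at least $q=1/(16\kappa^4)$.

Put $\Lambda=4\kappa^{5/2}+1$. For a constant $C_0\ge4\Lambda^2$ to be chosen last, let
$$n_*=C_0(n+m^2),\qquad \varepsilon=\sqrt{p/n_*}.$$
Then $\varepsilon^2\le1/C_0$ and $\Lambda\varepsilon\le1/2$.

Draw $\theta\sim N(0,I_p/n_*)$, so that $\Pr(\|\theta\|>\kappa)\le1/C_0$. Use the propensity $\pi_\theta(x)=\sigma(\theta^Tx)$, and let $\Pi$ be the posterior given $D$. The logistic log-likelihood is concave, so both the prior and $\Pi$ satisfy the hypothesis of Lemma 2.

Let $u_\theta(x)=\theta^Tx/\varepsilon$ and $\phi(u)=\max\{-1,\min(u,1)\}$. Call $x$ *regular* if $E_\Pi u_\theta(x)^2\le\Lambda^2$. Define
$$f_\theta(x)=\tfrac18\{\phi(u_\theta(x))-E_\Pi\phi(u_\theta(x))\}$$
at regular points, and $f_\theta(x)=0$ elsewhere. Thus $|f_\theta|\le1/4$ and $E_\Pi f_\theta=0$. Suppressing $x$, put
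$$\bar\pi=E_\Pi\pi_\theta,\qquad v_\theta=\pi_\theta(1-\pi_\theta),\qquad \bar v=E_\Pi v_\theta,\qquad \rho=E_\Pi(\pi_\theta f_\theta),\qquad \tau=\rho/\bar v.$$
We have $\rho\ge0$, since it is the covariance of two nondecreasing functions of $\theta^Tx$. At regular points, $|\pi_\theta-1/2|\le\varepsilon|u_\theta|/4$ gives
$$|\bar\pi-\tfrac12|\le\frac{\Lambda\varepsilon}4\le\frac18,\qquad \rho\le\frac{\Lambda\varepsilon}{16}\le\frac1{32},\qquad \bar v\ge\frac{15}{64}.\tag{7}$$
Consequently $4\rho\le\tau\le1/4$ everywhere.

The null scheme is $g_0=g_1=f_\theta$. For the alternative, draw $\theta'\sim\Pi$ independently of $\theta$ given $D$, and set
$$g_1=f_{\theta'}+(1-\pi_\theta)\tau,\qquad g_0=f_{\theta'}-\pi_\theta\tau.$$
These functions are bounded by $1/2$ in absolute value, and $\delta=\frac14\int\tau\,dQ\ge\int\rho\,dQ$.

*Step 3: separation.* Comparing with $\theta=0$ and using (5) gives $I(\theta;D)\le n\kappa\varepsilon^2/8$. Lemma 2 provides $\theta^\circ\sim N(0,I_p/n_*)$, independent of $D$, with
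$$E\|\theta-\theta^\circ\|^2\le\kappa\varepsilon^2/(4C_0).$$
Write $u=u_\theta(x)$, $u^\circ=u_{\theta^\circ}(x)$ and $\zeta(x)^2=E\{(u-u^\circ)^2\mid D\}$. Then $u^\circ\sim N(0,\|x\|^2/p)$ and
$$E\int\zeta^2\,dQ\le\kappa^2/(4C_0).\tag{8}$$

The function $a(u)=\{\sigma(\varepsilon u)-1/2\}/\varepsilon$ is odd and $1/4$-Lipschitz. The product $a\phi$ is $1/2$-Lipschitz. It is at least $\min(u^2,1)/5$, because $\varepsilon\le1/2$ and $\sigma'(1/2)>1/5$. For $x\in\mathcal B$ and $N$ standard normal, it follows that
$$E\{a(u^\circ)\phi(u^\circ)\}\ge c_1:=\tfrac15E\min\{N^2/(2\kappa),1\}.$$
If $x\in\mathcal B$ and $\zeta(x)\le c_1$, then $x$ is regular and
$$\frac{8\rho(x)}\varepsilon=E_\Pi\{a(u)\phi(u)\}-E_\Pi a(u)\,E_\Pi\phi(u)\ge c_1-\frac{\zeta(x)}2-\frac{\zeta(x)}4\ge\frac{c_1}4.$$
By (8) and Markov's inequality, $Q(\zeta>c_1)\le q/2$ except with probability $C/C_0$. Hence
$$\Pr(\delta<qc_1\varepsilon/64)\le C/C_0.\tag{9}$$

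*Step 4: closeness of the schemes.* The law of $D$ is common to both schemes, and we condition on it throughout this step. Given $X_i$ and the latent parameters, the mean of $G_i$ is $f_\theta(X_i)$ in the null scheme and $f_{\theta'}(X_i)$ in the alternative. Thus $(X_i,G_i)_{i\le m}$ has the same joint law in both.

Define a reference law $\mathbb L_*$ that keeps this joint law and then draws the $A_i$ independently, with success probabilities $b_{G_i}(X_i)$, where
$$b_\gamma=\bar\pi+\gamma\rho,\qquad \gamma=\pm1.$$
Fix $i$, and let $\Xi$ consist of $(X_j,G_j)_{j\ne i}$ and $(A_j)_{j<i}$. For either scheme, put
$$p_\gamma(x)=\Pr(A_i=1\mid X_i=x,\,G_i=\gamma,\,\Xi).$$
The covariate $X_i$ is independent of $(\theta,\theta',\Xi)$. The $i$th term in the chain rule for $\mathrm{KL}(\mathbb L\|\mathbb L_*)$ is therefore at most
$$\sum_{\gamma=\pm1}E\int\mathrm{kl}(p_\gamma,b_\gamma)\,dQ.\tag{10}$$

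The covariates in $\Xi$ and the vector $\theta'$ are jointly independent of $\theta$, and the rest of $\Xi$ takes at most $4^m$ values. Hence $I(\theta;\theta',\Xi)\le m\log4$, and likewise $I(\theta';\Xi)\le m\log4$. Lemma 2 gives $\tilde\theta\sim\Pi$ independent of $(\theta',\Xi)$, and $\tilde\theta'\sim\Pi$ independent of $\Xi$, with
$$E\|\theta-\tilde\theta\|^2\le3m/n_*,\qquad E\|\theta'-\tilde\theta'\|^2\le3m/n_*.\tag{11}$$

If $x$ is not regular, then $p_\gamma=E(\pi_\theta\mid\Xi)$ and $b_\gamma=E(\pi_{\tilde\theta}\mid\Xi)$. Convexity and (5) give
$$\mathrm{kl}(p_\gamma,b_\gamma)\le\tfrac18E[\{(\theta-\tilde\theta)^Tx\}^2\mid\Xi].\tag{12}$$

If $x$ is regular, then $b_\gamma\in[1/4,3/4]$ by (7). Bayes' formula expresses $p_\gamma-b_\gamma$ as $E(F\mid\Xi)$ divided by $2\Pr(G_i=\gamma\mid X_i=x,\Xi)$, which is at least $3/4$. In the null scheme,
$$F=(\pi_\theta-b_\gamma)(1+\gamma f_\theta).$$
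This has $\Pi$-mean $-\gamma\rho+\gamma\rho=0$. As a function of $\theta^Tx$, the factor $f_\theta$ has slope $1/(8\varepsilon)$ on $[-\varepsilon,\varepsilon]$ and is constant on either side. On this interval, (7) gives $|\pi_\theta-b_\gamma|\le\Lambda\varepsilon$. Thus $F$ is Lipschitz in $\theta^Tx$ with constant at most $5/16+\Lambda/8\le\Lambda$.

In the alternative scheme,
$$\begin{aligned}F&=(\pi_\theta-b_\gamma)(1+\gamma f_{\theta'})+\gamma v_\theta\tau\\&=\big[(\pi_\theta-\bar\pi)(1+\gamma f_{\theta'})+\gamma(v_\theta-\bar v)\tau\big]-\rho f_{\theta'}.\end{aligned}$$
For fixed $\theta'$, the bracket has $\Pi$-mean zero and is $\Lambda$-Lipschitz in $\theta^Tx$. The last term has mean zero and, by (7), is $\Lambda$-Lipschitz in $\theta'^Tx$.

Replacing $\theta$ by $\tilde\theta$ in the null expression or in the bracket makes its conditional mean given $\Xi$ zero. Replacing $\theta'$ by $\tilde\theta'$ does the same for the last term. In both schemes, therefore,
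$$|p_\gamma-b_\gamma|\le\tfrac43\Lambda\,E\big\{|(\theta-\tilde\theta)^Tx|+|(\theta'-\tilde\theta')^Tx|\ \big|\ \Xi\big\}.\tag{13}$$
Combining (5) and (11)–(13) with $EXX^T\preceq\kappa I_p$ bounds (10) by $Cm/n_*$. Summing over $i$ and averaging over $D$ gives
$$\mathrm{KL}(\mathbb L\|\mathbb L_*)\le Cm^2/n_*\le C/C_0$$
for each scheme. By Pinsker's inequality, the schemes are within $C/\sqrt{C_0}$ in total variation.

*Step 5: conclusion.* Choose $C_0$ large in terms of $\kappa$ and $\beta$. Equations (6) and (9) prove the testing claim with $qc_1\varepsilon/128$ in place of $cr$. Taking the larger of this separation and the one in Step 1 gives the claim as stated.

For estimation, let $c$ correspond to $\beta=1/4$, and suppose that $T$ has worst-case error below $cr/8$. The test that rejects when $T\ge cr/2$ has level at most $1/4$. Also, $\Pr(\Delta\ge cr,\,T<cr/2)\le1/4$ for every $(P,L)$. This contradicts the testing claim. ∎

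### Proof of Proposition 2

We may assume $m,n\ge2$, since otherwise the zero estimator suffices.

*Training-set estimates.* Let $H(t)=E\{\sigma'(t^TX)XX^T\}$. For unit $v$ and $\|t\|\le\kappa$, the Cauchy–Schwarz and Markov inequalities give
$$E[(v^TX)^2\,1\{|t^TX|>B\}]\le\sqrt2\,\kappa^{5/2}/B.$$
Taking $B=3\kappa^{7/2}$ shows that $H(t)\succeq\lambda_0I_p$, where $\lambda_0=\sigma'(B)/(2\kappa)$.

For a $\lambda_0$-strongly convex objective whose stochastic gradients have second moment at most $G^2$, projected stochastic gradient descent with steps $1/(\lambda_0i)$ has mean squared error at most $4G^2/(\lambda_0^2i)$ at iterate $i$ [18, Lemma 1]. Apply it to the logistic loss on $\{\|t\|\le\kappa\}$, using the first half of the training set and $G^2=\kappa p$. The resulting $\hat\theta$ satisfies
$$E\|e\|^2\le Cp/n,\qquad e=\theta-\hat\theta.\tag{14}$$

Let $H=H(\hat\theta)$, and let $\hat H$ be its empirical version on the second half of the training set. For $n$ independent copies of a vector whose marginals have sub-Gaussian norms at most $K$ times their $L^2$ norms, the empirical second-moment matrix has expected relative operator-norm error $O\{K^2(\sqrt{p/n}+p/n)\}$ [19, Theorem 4.7.1]. Apply this to $\sigma'(\hat\theta^TX)^{1/2}X$, centered by an independent random sign. It gives $E(\|\hat H-H\|\mid\hat\theta)\le C\sqrt{p/n}$.

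Set $M=\hat H^{-1}$ if $\hat H\succeq\lambda_0I_p/2$, and $M=0$ otherwise. In both cases, $\|M\|\le2/\lambda_0$ and $\|MH-I_p\|\le2\|\hat H-H\|/\lambda_0$. Hence
$$E(\|MH-I_p\|\,\|e\|)\le Cp/n.\tag{15}$$

*Error of the estimators.* Condition on the training set, and let $F(t)=E\psi(O;t)$ for a fresh observation. Then $F(\theta)=\Delta$. Assumption 1 gives
$$E[\{1+(v^TX)^2\}e^{2|t^TX|}]\le C$$
for unit $v$ and $\|t\|\le\kappa$. Thus, for every pair of rules,
$$E\psi^2\le C,\qquad E(\nabla\psi\,\nabla\psi^T)\preceq CI_p,\qquad \|\nabla F\|+\|\nabla^2F\|\le C.$$
With (14), this gives $E|T_1-\Delta|\le C(m^{-1/2}+\sqrt{p/n})$.

The conditional means of $\hat w$ and $\hat s$ are $w=\nabla F(\hat\theta)$ and $s=E[X\{\sigma(\theta^TX)-\sigma(\hat\theta^TX)\}]$. Taylor's theorem and the fourth-moment bound give $\|s-He\|\le C\|e\|^2$. The conditional bias of $T_2$ is therefore
$$F(\hat\theta)-F(\theta)+w^TMs=w^T(MH-I_p)e+O(\|e\|^2).$$
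Its expected absolute value is at most $Cp/n$ by (14) and (15).

The vectors $\hat w$ and $\hat s$ are conditionally independent. Their means have bounded norms, and their covariance matrices are at most $(C/m)I_p$. The three terms in
$$\hat w^TM\hat s-w^TMs=(\hat w-w)^TMs+w^TM(\hat s-s)+(\hat w-w)^TM(\hat s-s)$$
have second moments at most $C/m$, $C/m$ and $Cp/m^2$. It follows that
$$E|T_2-\Delta|\le C(m^{-1/2}+\sqrt p/m+p/n),$$
which proves (i). In (ii), the three second moments are at most $C/m$, $C/n$ and $Cp/(mn)$. Each is at most $C/m$. ∎

### Proof of Proposition 3

*Upper bound.* If $m<k$, use the zero estimator. Otherwise fix a treatment $a$, and define
$$f_j=pP(J=j),\qquad b_j=pP(J=j,A=a),\qquad y_j=pE[(\hat d_1-\hat d_2)(X)\,Y\,1\{J=j,A=a\}],$$
with the rules held fixed. Then $f_j,b_j\in[1/8,2]$ and $|y_j|\le2$. The target $\Delta$ is the difference between the values of $p^{-1}\sum_jy_jf_j/b_j$ for $a=1$ and $a=0$.

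Let $\hat f_j,\hat b_j$ be the empirical versions from the training set, truncated to $[1/8,2]$, and put $\hat w_j=\hat f_j/\hat b_j$. Omitting $j$, the geometric sum gives
$$\frac fb=\hat w+\frac{f-\hat wb}{\hat b}\sum_{i=0}^{k-2}\Big(1-\frac b{\hat b}\Big)^i+\frac{f-\hat wb}{b}\Big(1-\frac b{\hat b}\Big)^{k-1}.$$
The last term is at most $C(|\hat f-f|+|\hat b-b|)^k$ in absolute value. Since $p\le n$, binomial moment bounds show that its expected absolute value is at most $C(p/n)^{k/2}$. We drop this term.

What remains is a sum of $k$ expressions of the form $p^{-1}\sum_jc_j\prod_{i=1}^lz_{ij}$, with $l\le k$ and with $c_j$ known and bounded. Each factor $z_{ij}$ is one of $y_j$, $f_j-\hat w_jb_j$ and $1-b_j/\hat b_j$. It is thus a known constant plus $pE[1\{J=j\}h_i(O)]$, for a known bounded function $h_i$.

Split the test set into $k$ nearly equal blocks, and estimate the $i$th factor by its empirical version in block $i$. Given the training set, the resulting products are unbiased. The covariance matrix $\Gamma_i$ of $(\hat z_{ij})_{j\le p}$ is at most $(Cp/m)I_p$, because $E\{p\,v_Jh_i(O)\}^2\le Cp\|v\|^2$ for all $v\in\mathbb R^p$.

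The covariance matrix of the vector of products is the entrywise product of the matrices $z_iz_i^T+\Gamma_i$, minus that of the matrices $z_iz_i^T$. After expansion, every term contains at least one $\Gamma_i$. By the Schur product theorem, replacing each $\Gamma_i$ by $(Cp/m)I_p$ increases each term in the positive semidefinite order. The covariance matrix is therefore at most $C\{p/m+(p/m)^k\}I_p$. Each expression is estimated with variance at most $C(1/m+p^{k-1}/m^k)$, which proves the upper bound.

*Lower bound.* We prove, for every $k\ge0$ and $p\le n$, that
$$R(\mathcal S_p)\ge c_k\,a_k,\qquad a_k=\min\Big\{\Big(\frac pn\Big)^{k/2},\ \frac1{\sqrt m}\Big(\frac pm\Big)^{k/2}\Big\}.\tag{16}$$
This suffices, because $r_k=a_0+a_{k-1}+a_k$ in the stated range of $n$. The argument uses moment matching [8, 20], applied to the posterior given the training set.

Let $J$ and $Z$ be independent and uniform, so that $Q$ is atomless. The case $k=0$ follows from Steps 1 and 5 of the proof of Proposition 1. For $k\ge1$, we may therefore assume $a_k\ge C_1m^{-1/2}$, where the constant $C_1\ge1$ will be chosen last. In particular, $p\ge m$.

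Put $\varepsilon=c_*\sqrt{p/n}$, with $c_*\le1/(4k)$. Draw the $\pi_j$ independently and uniformly from the points
$$z_i=\tfrac12+i\varepsilon,\qquad i=0,\dots,k.$$
Given $D$, they remain independent, with posterior probabilities $q_j(i)$. Call stratum $j$ *regular* if $q_j(i)\ge1/\{2(k+1)\}$ for all $i$.

By (5), $I(\pi_j;D)\le(n/p)\,4k^2\varepsilon^2=4k^2c_*^2$. By the Pinsker and Markov inequalities, a stratum fails to be regular with probability at most $8k^2(k+1)^2c_*^2$. Choose $c_*$ to make this at most $1/20$. Then at least half the strata are regular with probability at least $9/10$.

Let $w_i=(-1)^i\binom ki2^{-k}$ and $t=c_{**}a_k(n/p)^{k/2}$, where $c_{**}\le1/\{2(k+1)\}$. Note that $t\le c_{**}$. For each $s\in\{-1,1\}$, define a scheme as follows. Given $(\pi,D)$, draw independent signs $\eta_j$. In a regular stratum with $\pi_j=z_i$, the mean of $\eta_j$ is $stw_i/q_j(i)$. In the other strata its mean is zero. Set
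$$g_0=0,\qquad g_1(j,z)=\frac{\eta_j}{4\pi_j},\qquad\text{so that}\qquad \delta=\frac1{16p}\sum_j\frac{\eta_j}{\pi_j}.$$

Given $D$, the summands are independent. In a regular stratum,
$$s\,E(\eta_j/\pi_j\mid D)=t\sum_i\frac{w_i}{z_i}=\frac{t\,2^{-k}k!\,\varepsilon^k}{\prod_iz_i}\ge t\,2^{-k}\varepsilon^k.$$
Put $b=t2^{-k}\varepsilon^k/64$, a constant multiple of $a_k$. When at least half the strata are regular, $sE(\delta\mid D)\ge2b$. Also $\mathrm{Var}(\delta\mid D)\le1/p\le1/m$. Chebyshev's inequality gives
$$\Pr(s\delta<b)\le\frac1{10}+\frac1{mb^2}.\tag{17}$$

To compare the two schemes, condition on $D$ and the test covariates. The strata are independent. Given $(\pi_j,\eta_j)=(z,\eta)$, the four values of $(A,G)$ in stratum $j$ have probabilities
$$\frac{z+\eta/4}2,\qquad\frac{z-\eta/4}2,\qquad\frac{1-z}2,\qquad\frac{1-z}2.$$
Each is at least $1/8$. If the stratum contains $l$ test observations, a sequence $o$ of these values has probability $F_o(z,\eta)$, a product of $l$ such factors.

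The schemes agree in strata that are not regular. In a regular stratum, their probabilities for $o$ differ by
$$t\sum_iw_i\{F_o(z_i,1)-F_o(z_i,-1)\}.$$
Up to the factor $\pm t2^{-k}$, this is a $k$th finite difference of a polynomial of degree at most $l-1$. It vanishes when $l\le k$. Otherwise it is at most $t\varepsilon^kl^k$ in absolute value, since $|\partial_z^kF_o|\le l^k$ on $[1/2,3/4]$.

The chi-squared divergence in the stratum is consequently at most $32^l\,l^{2k}t^2\varepsilon^{2k}1\{l>k\}$. A stratum contains $l$ test observations with probability at most $(m/p)^l/l!$. Since $m\le p$, the total Kullback–Leibler divergence is at most
$$p\,t^2\varepsilon^{2k}\Big(\frac mp\Big)^{k+1}\sum_{l>k}\frac{32^l\,l^{2k}}{l!}\le Cc_{**}^2\,a_k^2\,\frac{m^{k+1}}{p^k}\le Cc_{**}^2.$$

Choose $c_{**}$ so that the total variation distance is at most $1/10$. Then choose $C_1$ so that the right side of (17) is at most $1/5$. By Lemma 1, any estimator satisfies $\Pr(sT\le0)\ge9/20-o(1)$ under one of the two schemes. Under that scheme, both $sT\le0$ and $s\Delta\ge b/2$ hold with probability at least $1/4-o(1)$. Thus $R(\mathcal S_p)\ge b/8$, which proves (16). ∎

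### Proof of Proposition 4

Put $\tilde Y=2Y-1$ and $\varrho=(s_1^2-s_0^2)/2$. With sums over the training set, define
$$\zeta=n^{-1/2}\sum S_iX_i,\qquad \zeta^*=n^{-1/2}\sum S_i\tilde Y_iX_i.$$
These converge jointly to standard normal vectors with cross-covariance $E(\tilde YXX^T)=\varrho I_p$.

The logistic information matrix is $I_p/4$. The regressors $(1,X,SX)$ have identity second-moment matrix, and their population least-squares fit to $Y$ is the constant $1/2$. Hence
$$\sqrt n\,\hat\theta=2\zeta+o_P(1),\qquad \hat\Sigma=4I_p+o_P(1),\qquad \sqrt n\,\hat b=\zeta^*/2+o_P(1).$$
Let $u=\hat b/\|\hat b\|$. For a fresh observation, given the training set,
$$\nu:=E\{\tilde Y\hat d_1(X)X\}=\tfrac14(s_1-s_0)E|N|\;u.$$
In particular, $2\ell\|\nu\|^2=\lambda$.

When $\|\hat\theta\|\le1$,
$$1/\hat\pi(A\mid X)=2-S\hat\theta^TX+O(\|\hat\theta\|^2\|X\|^2e^{\|X\|}).$$
The envelope in this remainder has all moments. Conditional Chebyshev inequalities give $\mathbb P_mH_j=1+o_P(1)$ and $\mathbb P_m(H_j\tilde Y)=O_P(m^{-1/2})$. Since $1\{A=\hat d_1\}-1\{A=0\}=S\hat d_1$, we obtain
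$$\sqrt m\,(\hat V_1-\hat V_2)=\sqrt m\,\mathbb P_m(\tilde YS\hat d_1)-\sqrt\ell\,\zeta^T\nu+o_P(1).$$

Given the training set, $\tilde YS\hat d_1(X)$ takes the values $-1,0,1$ with probabilities $1/4,1/2,1/4$ whenever $\hat b\ne0$. The first term therefore converges to $N(0,1/2)$, independently of the limit of $(\zeta,\zeta^*)$. The same expansion gives
$$\widehat{\mathrm{Var}}(\hat U_1-\hat U_2)=\tfrac12+o_P(1),\qquad \hat W=\nu/2+o_P(1).$$
Thus $m$ times the squared denominator of (3) tends to $(1+\lambda)/2$ in probability.

Finally, $\zeta^Tu$ converges to $\varrho\chi_p+\sqrt{1-\varrho^2}\,N'$, where $N'$ is an independent standard normal variable. It follows that
$$t\ \to\ \frac{N-\sqrt\lambda\,\{\varrho\chi_p+\sqrt{1-\varrho^2}\,N'\}}{\sqrt{1+\lambda}}.$$
Combining the two normal terms gives the stated limit with $\omega=\lambda\varrho^2/(1+\lambda)$. This positive constant does not depend on $p$, and $\chi_p\to\infty$ in probability as $p\to\infty$. The claim about Type I error follows. ∎
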